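\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\title{Adjusting for Imbalanced Covariates in Randomized Experiments:
A Worst-Case Impossibility Theorem for Long Balance Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a balance table safely tell a researcher which covariates to adjust for?
Known results for a single balance test suggest that the practice is
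inefficient but conservative. We show that this guarantee is lost when there
are many covariates. Consider complete randomization with $K\to\infty$
covariates, $N\ge K^{1+\delta}$ units for some $\delta>0$, and arms of
comparable size. Take any rule that selects covariates from their marginal
$t$-statistics alone and that, on independent covariates, keeps a nonvanishing
covariance between being selected and being imbalanced. For every
$\varepsilon>0$, there are finite populations with no treatment effect in which,
with probability tending to one, the selected regression errs by more than
$K^{1/2-\varepsilon}$ standard deviations of the unadjusted estimator. The
covariates may explain an arbitrarily small share of outcome variance. The
usual least-squares test then rejects a true null with probability tending to
one. For additive least squares the exponent is optimal, since in such
populations even a deliberate search over all subsets errs by at most order
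$K^{1/2}$. We also compute the overcorrection caused by ordinary balance tests
in a Gaussian one-factor model. Finally, in a Gaussian linear model with a
constant effect and $K\le N-4$, no selection based on mean differences has
smaller worst-case risk at a given $R^2$ than the better of full adjustment and
no adjustment.
\end{abstract}

\section{Introduction}

An experiment has been run, and its balance table flags several baseline
variables. Should those variables go into the regression? Many researchers put
them in. \citet{fu2026} document the practice in economics, political science,
and public health. They treat it as one of three positions on adjustment,
alongside making no adjustment and adjusting for predictors of the outcome, and
they advise against it. Their decision theorem identifies the ideal correction,
but it does not say how much a researcher who selects on imbalance can lose. In
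their simulations with 20 covariates, such selection gives between $0.74$ and
$1.04$ times the mean-squared error (MSE) of the difference in means.

There are reasons to expect little harm. The rule can be preregistered. It never
consults the outcomes, and it treats the two directions of imbalance alike.
With a single balance test and a constant effect, the resulting confidence
interval is conservative \citep{permutt1990,zhao2024}. The version used in
practice, with one test per covariate, was left open by \citet{zhao2024}.

This paper shows that selection from a long balance table can be about as
harmful as deliberate specification search. Theorem~\ref{thm:main} concerns
$K\to\infty$ covariates and $N\ge K^{1+\delta}$ units in arms of comparable
size. It covers every rule that sees only the marginal $t$-statistics and
responds to imbalance in the sense of Definition~\ref{def:resp}. The rule may be
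randomized, nonmonotone, and dependent on the whole table. For each such rule
there are finite populations in which the estimate errs by
$K^{1/2-\varepsilon}$ standard deviations of the difference in means. With a
constant effect, a prespecified additive regression errs by order one, and the
worst of all $2^K$ additive regressions errs by at most order $K^{1/2}$.

The source of the error is regression to the mean. Adjustment for one covariate
also corrects for the imbalance that it predicts in correlated variables. A
covariate chosen for its large imbalance predicts too much. A rule might try to
detect correlated covariates from the table and back off. We show that a
correlated group of size $K^{1-\varepsilon}$ can be hidden in a table that is
asymptotically indistinguishable from one with independent entries, and that
the overcorrections within this group can be made to add up.

Section~\ref{sec:debates} reviews earlier work, and Section~\ref{sec:framework}
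sets up the problem. Section~\ref{sec:main} computes the overcorrection in a
one-factor model and then states the main theorem. Section~\ref{sec:gain} asks
whether selection has a compensating benefit. Section~\ref{sec:discussion}
discusses scope and practice. Proofs are in the Supplementary Information.

\section{Debates over Testing before Adjusting}\label{sec:debates}

\paragraph{One Balance Test.}
\citet{senn1994} and \citet{mutz2019} criticize baseline testing on logical and
statistical grounds. For one Gaussian covariate and a constant effect,
\citet{permutt1990} shows that adjusting only after a significant test is
conservative. \citet{zhao2024} give the design-based theory for one omnibus
test followed by adjustment for all covariates or none. With the estimator of
\citet{lin2013}, that procedure is asymptotically conservative, and its
efficiency lies between those of no adjustment and full adjustment.

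\paragraph{Many Balance Tests.}
\citet[Section~2.3.2]{zhao2024} describe the procedure that tests each covariate
and keeps the significant ones. They defer its theory and conjecture that it
may improve on full adjustment in high dimensions, where the latter overfits.
Theirs is the closest work to ours. Theorem~\ref{thm:main} shows that neither
their coverage guarantee nor their efficiency guarantee extends to this
procedure. Proposition~\ref{prop:gain} addresses their conjecture in a Gaussian
model.

\paragraph{Selection on Outcomes.}
It is well known that choosing controls after seeing outcomes distorts
inference. \citet{berk2013} show that protection against every choice can
require a critical value of order $\sqrt K$. \citet{lu2025} study how
rerandomization limits such strategic choice in experiments. The rules studied
here have no access to outcomes and no aim of moving the estimate.

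\paragraph{Sources of the Argument.}
Our proof borrows three ideas. The reduction of an arbitrary rule to a mixture
of coordinatewise rules is a de Finetti argument \citep{diaconis1980}. The use
of permanents and complex Gaussian moments to bound the divergence of a
shuffled sample follows \citet{han2024}. Carrying a signal through weakly
dependent layers is the idea of broadcasting on trees \citep{evans2000}.

\section{A Framework for Selection from Balance Tables}\label{sec:framework}

We use the notation of \citet{fu2026}. There are $N$ units with fixed potential
outcomes $Y_i(1),Y_i(0)$ and fixed covariate vectors $X_1,\dots,X_K\in\R^N$. The
assignment $Z$ treats a simple random sample of $N_1=pN$ units. Put $q=1-p$ and
$\nu=\sqrt{Npq}$. In all limits, $p$ stays bounded away from zero and one. Write
$\Delta_Z(A)$ for the treated mean of $A$ minus its control mean, and $\tau$ for
the average treatment effect. The difference in means has error $\Delta_Z(M)$,
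where $M_i=qY_i(1)+pY_i(0)$. Its standard deviation is $\sigma_{\DM}=S_M/\nu$,
where $S_M^2>0$ is the finite-population variance of $M$.

For $S\subseteq\{1,\dots,K\}$, the \emph{additive estimator} is the coefficient
on $Z$ in the least-squares regression of $Y$ on an intercept, $Z$, and
$(X_j)_{j\in S}$. Its classical standard error is $\se_S$. The \emph{interacted
estimator} adds the products of $Z$ with the centered covariates in $S$
\citep{lin2013}. We write $\widehat\tau_S$ for either.

\begin{definition}[Selection rule]
The \emph{balance table} is the vector $T$ of two-sample $t$-statistics
$T_j=\nu\Delta_Z(X_j)/\widehat s_j$, where $\widehat s_j^{\,2}$ is the pooled
within-arm variance. A \emph{selection rule} is a measurable map from $T$, and
possibly an independent random seed, to a subset $S\subseteq\{1,\dots,K\}$. It
may depend on $K$, $N$, and $p$. The \emph{standard rule} is
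$S=\{j:|T_j|>c\}$ for a fixed $c>0$.
\end{definition}

Some rules ignore the table, so we need to say what it means to use it. We
examine the rule on a \emph{reference table}, whose $K$ entries are independent
$t_{N-2}$ variables. This is the table produced by independent Gaussian
covariates.

\begin{definition}[Responsiveness]\label{def:resp}
Apply the rule to a reference table $T$, and let
\[
r_K=\sup_{c\ge0}\left|\frac1K\sum_{j=1}^K
\Bigl(\1\{j\in S\}-\frac{|S|}K\Bigr)\1\{|T_j|>c\}\right|.
\]
For a sequence of rules with $K\to\infty$, put
$\pi=\lim_{r\downarrow0}\liminf_K\Prob(r_K>r)$. The rules are \emph{responsive}
if $\pi=1$.
\end{definition}

Thus $r_K$ is the largest absolute covariance, across rows of the table,
between being selected and exceeding a threshold. The standard rule is
responsive at every level. So is the rule that keeps the most imbalanced tenth
of the covariates. So is the union or intersection of the standard rule with a
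prespecified list containing half of them. Prespecified sets and all-or-nothing
rules have $\pi=0$.

Two benchmarks fix the scale of the problem.

\begin{proposition}[Prespecification and deliberate search]\label{prop:bench}
Consider any sequence of finite populations with a constant treatment effect
and $1\le K=o(N)$. For the additive estimator,
\begin{enumerate}
\item[(a)] $\widehat\tau_S-\tau=O_{\Prob}(\sigma_{\DM})$ for every nonrandom
sequence of sets $S$;
\item[(b)] $\max_S|\widehat\tau_S-\tau|=O_{\Prob}(\sqrt K\,\sigma_{\DM})$;
\item[(c)] $\max_S\se_S\le\{1+o_{\Prob}(1)\}\,\sigma_{\DM}$.
\end{enumerate}
\end{proposition}

The question is where selection from the table falls between (a) and (b).

\section{Imbalance and Overcorrection}\label{sec:main}

\subsection{Many Measures of One Trait}

We begin with an ordinary situation in which each covariate is a noisy measure
of the trait that predicts the outcome. Let $\gamma$ and $\Phi$ denote the
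standard normal density and distribution function.

\begin{proposition}[Overcorrection by the standard rule]\label{prop:factor}
Fix $\rho,R\in(0,1)$. Draw the population as
\[
X_j=\sqrt\rho\,U_0+\sqrt{1-\rho}\,U_j,\qquad
Y(1)=Y(0)=R\,U_0+\sqrt{1-R^2}\,U_*,
\]
where the $U$'s are independent standard normal vectors in $\R^N$. Let
$K\to\infty$ with $K^2/N\to0$, and let $S$ be the standard rule. Over the draw
and the assignment, both estimators satisfy
\[
\frac{\widehat\tau_S-\tau}{\sigma_{\DM}}\ \xrightarrow{d}\
\sqrt{1-R^2}\,\xi_*-R\,\psi_\rho(\xi_0).
\]
Here $\xi_0=\nu\Delta_Z(U_0)$ and $\xi_*=\nu\Delta_Z(U_*)$ are independent
standard normal variables, and, with $\zeta\sim\mathcal N(0,1)$,
\[
\psi_\rho(x)=\frac{1-\rho}{\rho}\,\frac{d}{dx}
\log\Prob\bigl(|\sqrt\rho\,x+\sqrt{1-\rho}\,\zeta|>c\bigr).
\]
The value $\psi_\rho(x)$ has the sign of $x$, and it tends to
$x\,c\gamma(c)/\{1-\Phi(c)\}$ as $\rho\to0$. For the additive estimator,
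$\se_S/\sigma_{\DM}\to\sqrt{1-R^2}$ in probability.
\end{proposition}

Without adjustment, imbalance in the trait contributes $R\xi_0$ to the error.
Full adjustment removes this term. The standard rule replaces it by a term of
the opposite sign, and the standard error takes no account of the new term. The
limiting rejection probability therefore exceeds the nominal level for every
$\rho$ and $R$.

\begin{example}[Balance tests at the five percent level]
For $c=1.96$, we have $c\gamma(c)/\{1-\Phi(c)\}\approx4.58$. Let $K\to\infty$
and then $\rho\to0$. The rule multiplies the error that it was meant to remove
by about $-4.58$. If $R^2=1/4$, the limiting law has about six times the
variance of the difference in means. A nominal five percent test of no effect
then rejects about 49 percent of the time.
\end{example}

\subsection{Every Responsive Rule}

One might blame this failure on a crude rule and look for a better one. The
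main theorem shows that changing the level, smoothing the threshold, or first
inspecting the whole table for signs of dependence cannot help, as long as the
rule remains responsive.

Fix $R\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $\mathcal P_K$ be the class of
finite populations with $N$ units and $K$ covariates such that
\begin{enumerate}
\item[(i)] $Y_i(1)=Y_i(0)$ for every unit;
\item[(ii)] the centered covariates are linearly independent, and their pairwise
correlations are at most $1/2+\varepsilon$ in absolute value;
\item[(iii)] the share of the variance of $M$ that they explain linearly is
within $\varepsilon$ of $R^2$.
\end{enumerate}

\begin{theorem}[Impossibility theorem]\label{thm:main}
Let $K\to\infty$ along any sequence, with $N\ge K^{1+\delta}$ for some
$\delta>0$. For every sequence of selection rules, and for both the additive
and the interacted estimator,
\[
\liminf_{K\to\infty}\ \sup_{\mathcal P_K}\
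\Prob_Z\bigl(|\widehat\tau_S-\tau|>K^{1/2-\varepsilon}\sigma_{\DM}\bigr)\ \ge\ \pi .
\]
In particular, the limit is one for responsive rules.
\end{theorem}

The probability is over the assignment and the seed of the rule, with the
population fixed. The sample size may be arbitrarily large relative to $K$, so
the error is not due to estimating too many slopes. By
Proposition~\ref{prop:bench}(b), the exponent $1/2$ cannot be raised for the
additive estimator.

\begin{corollary}[Tests and mean-squared error]\label{cor:main}
Assume the setting of Theorem~\ref{thm:main}, and take worst cases over
populations with no treatment effect.
\begin{enumerate}
\item[(a)] For responsive rules and the additive estimator, the test that
rejects when $|\widehat\tau_S|>z_K\,\se_S$ has worst-case size tending to one
whenever $z_K=O(K^{1/2-\varepsilon})$.
\item[(b)] If the worst-case ratio of the MSE of $\widehat\tau_S$ to
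$\sigma_{\DM}^2$ is $O(K^{1-\varepsilon})$, then $r_K\to0$ in probability.
\item[(c)] For the standard rule, Theorem~\ref{thm:main} holds with
$K^{1/2-\varepsilon}$ replaced by any sequence that is $o(\sqrt K)$.
\end{enumerate}
\end{corollary}

Part (a) says that a critical value protecting a responsive rule in all
populations must have the same exponent as one protecting against deliberate
search. Part (b) says that even a very weak guarantee of no harm forces a rule
to select, on reference tables, a set that is asymptotically uncorrelated with
imbalance.

\paragraph{How the Populations Are Built.}
Place an independent latent trait at each node of a tree. Let each edge be a
covariate, equal to the scaled difference of the traits at its ends. The
selected edges split the tree into clusters, and the regression correction
turns out to be a contrast of latent imbalances within the cluster of the root.
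Under a responsive rule, an edge is selected with a probability that depends on
the imbalances at its ends. The leaves that stay connected to a node near the
root therefore share a bias determined by the imbalance at that node. With $n$
edges, these biases sum to an error of order $\sqrt n$.

The tree is then shuffled among $K-n$ independent covariates. If each node has
$b$ children, the rule cannot detect the tree when $nb=o(K)$. A tree of depth
$d$ has about $b^d$ edges, so large $d$ permits $n=K^{1-\varepsilon}$.

\section{What Selection Can Gain}\label{sec:gain}

When $K$ is comparable to $N$, full adjustment is noisy. Keeping only the
imbalanced covariates might then seem a useful compromise. In the Gaussian
linear model the comparison can be made exactly.

\begin{proposition}[Selection is a mixture of all and nothing]\label{prop:gain}
Let $1\le K\le N-4$. Draw the units independently, with covariate vector
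$x_i\sim\mathcal N(0,\Sigma)$ for nonsingular $\Sigma$, a constant effect, and
\[
Y_i(0)=R\,\beta^{\mathsf T}\Sigma^{-1/2}x_i+\sqrt{1-R^2}\,e_i,
\]
where $\|\beta\|=1$ and $e_i$ is independent standard normal noise. Let $S$ be
any measurable function of the vector of covariate mean differences. It may
depend on $\Sigma$ and $R$, but not on $\beta$. For the additive estimator,
write $V(\beta)=\nu^2\E(\widehat\tau_S-\tau)^2$. There is a $\lambda\in[0,1]$
such that the average of $V(\beta)$ over the unit sphere is
\begin{equation}\label{eq:mixture}
(1-\lambda)\cdot1+\lambda\cdot\frac{(1-R^2)(N-3)}{N-3-K}.
\end{equation}
If $\Sigma=I$ and the rule is equivariant under permutations and invariant
under sign changes of the covariates, then $V(\beta)$ equals \eqref{eq:mixture}
for every $\beta$.
\end{proposition}

The two terms being averaged are the risks of no adjustment and of full
adjustment, and neither depends on $\beta$. The smaller of them is therefore the
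minimax risk among these rules at the given $R^2$. Full adjustment is the better
one exactly when $R^2>K/(N-3)$, a condition that does not involve imbalance.

This also answers the conjecture of \citet{zhao2024} for independent Gaussian
covariates tested with known variances. Marginal testing beats full adjustment
exactly when $R^2<K/(N-3)$, and in that case no adjustment beats both.

\section{Discussion}\label{sec:discussion}

\subsection{Scope of the Results}

Theorem~\ref{thm:main} is asymptotic in $K$ and concerns the worst case. Its
populations are constructed for the purpose, and their covariates are jointly
close to collinear although no pair is. Proposition~\ref{prop:factor} shows
overcorrection in a less contrived model. Neither result says that the
distortion is large in a table with ten rows.

The theorem gives no bound for rules that select a vanishing fraction of a
reference table, such as Bonferroni screening. It also does not cover rules
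that use the outcomes or the correlations among covariates. Correlations are
useful information. Suppose that $K$ is fixed and the covariates are
orthogonalized before testing. In the normal limit, given the set chosen by the
standard rule, the omitted imbalances are independent normal variables
truncated to $[-c,c]$. The inequality of \citet{sidak1967} then makes the usual
interval conservative under a constant effect.

\subsection{Practical Guidance}

Preregistration and blindness to outcomes are not enough to justify
conventional standard errors after covariate selection. A researcher with many
covariates should not let their marginal balance statistics decide which of
them enter the regression. The simplest alternative is to fix the set in
advance. If a balance test must be used and $K$ is small, the all-or-nothing
procedure with interacted regression retains the guarantee of \citet{zhao2024}.
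None of this argues against reporting the table as a check on implementation.

\section{Conclusion}

\citet{fu2026} advise that realized imbalance should not determine the
adjustment set. We have found the worst-case cost of disregarding that advice.
With $K\to\infty$ and $N\ge K^{1+\delta}$, every responsive rule based on the
marginal $t$-statistics can err by $K^{1/2-\varepsilon}$ standard deviations of
the unadjusted estimator. For additive regression, this matches the exponent of
deliberate search. The size of the distortion for short tables, and the
behavior of rules that also use outcomes or correlations, are not settled here.

\clearpage
\appendix
\part*{Supplementary Information}

\section{Gaussian populations}

Let $U$ be an $N\times L$ matrix of independent standard normal entries,
independent of $Z$, with $L\le K+2$. A \emph{Gaussian population} has
$X_j=Ua_j$ and $Y(1)=Y(0)=Um$, where $a_1,\dots,a_K\in\R^L$ are linearly
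independent unit vectors and $m$ is a unit vector. Let $P_S$ be the orthogonal
projection onto the span of $\{a_j:j\in S\}$, and put $Q_S=I-P_S$.

Define $\xi=\nu\Delta_Z(U)\in\R^L$ column by column. Given $Z$, this vector is
standard normal and independent of the within-arm sample covariance matrices of
$U$. We use the following bound \citep[Theorem~II.13]{davidson2001}: if
$f\widehat C$ is a standard $L\times L$ Wishart matrix with $f\ge L$ degrees of
freedom, then $\|\widehat C-I\|=O_{\Prob}(\sqrt{L/f})$ in operator norm. For
$K=o(N)$, it gives
\begin{equation}\label{eq:cov}
\|\widehat C-I\|=O_{\Prob}(\sqrt{K/N})
\end{equation}
for the full-sample, within-arm, and pooled covariance matrices of $U$. In
particular, $\nu\sigma_{\DM}=S_M\to1$ in probability.

\begin{lemma}[Uniform reduction]\label{lem:reduce}
In a Gaussian population with $K=o(N)$, both estimators satisfy
\[
\max_S\bigl|\nu(\widehat\tau_S-\tau)-\langle m,\xi\rangle
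+\langle P_Sm,\xi\rangle\bigr|=O_{\Prob}(K/\sqrt N).
\]
\end{lemma}

\begin{proof}
For the additive estimator,
$\nu(\widehat\tau_S-\tau)=\langle m-\widehat m_S,\xi\rangle$. Here
$\widehat m_S$ lies in the range of $P_S$ and solves
$P_S\widehat C(m-\widehat m_S)=0$, with $\widehat C$ the pooled covariance
matrix. The vector $w=\widehat m_S-P_Sm$ satisfies
$P_S\widehat Cw=P_S(\widehat C-I)Q_Sm$. If $\|\widehat C-I\|\le1/2$, taking the
inner product with $w$ gives $\|w\|\le2\|\widehat C-I\|$, for all $S$ at once.
For the interacted estimator, $\widehat m_S$ is replaced by
$q\widehat m_{S,1}+p\widehat m_{S,0}$, where the two vectors solve the same
equation within each arm. Apply \eqref{eq:cov} and $\|\xi\|=O_{\Prob}(\sqrt K)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:bench}}

Let $y$ be the centered vector $M$, and let $W_i=(Z_i-p)/\sqrt{pq}$. Then
$\|W\|^2=N$, and $\E\langle W,a\rangle^2=N\|a\|^2/(N-1)$ for every centered
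vector $a$. Let $H_S$ project $\R^N$ onto the span of the centered covariates in
$S$, and let $H$ be this projection for the full set. Partialling out the
covariates gives
\[
\widehat\tau_S-\tau=\frac{\langle W,(I-H_S)y\rangle}{\sqrt{pq}\,(N-\|H_SW\|^2)},
\qquad
\se_S^{\,2}=\frac{\mathrm{RSS}_S/(N-2-|S|)}{pq\,(N-\|H_SW\|^2)},
\]
where the residual sum of squares satisfies $\mathrm{RSS}_S\le\|y\|^2$. We have
$\max_S\|H_SW\|^2=\|HW\|^2=O_{\Prob}(K)=o_{\Prob}(N)$ and
$\sigma_{\DM}^2=\|y\|^2/\{N(N-1)pq\}$. This proves (c). For fixed $S$, the first
numerator has second moment at most $2\|y\|^2$, which proves (a). For every $S$,
its absolute value is at most $|\langle W,y\rangle|+\|y\|\,\|HW\|$, which proves
(b). \qed

\subsection{Proof of Proposition~\ref{prop:factor}}

This is a Gaussian population. Put
$D_j=\nu\Delta_Z(X_j)=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_j$. Solving the normal
equations for equicorrelated covariates gives
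\[
\langle P_Sm,\xi\rangle=\frac{R\sqrt\rho\sum_{j\in S}D_j}{1-\rho+\rho|S|},
\qquad
\|P_Sm\|^2=\frac{R^2\rho|S|}{1-\rho+\rho|S|}.
\]
By \eqref{eq:cov}, $\max_j|\widehat s_j-1|=o_{\Prob}(1)$. Hence $S$ differs from
$\{j:|D_j|>c\}$ in $o_{\Prob}(K)$ indices, on which $|D_j|=c+o_{\Prob}(1)$
uniformly. Given $\xi_0$, the $D_j$ are independent and identically distributed.
Let $u(x)=\Prob(|D_1|>c\mid\xi_0=x)$. The law of large numbers, followed by
differentiation under the integral defining $u$, gives
\begin{align*}
\langle P_Sm,\xi\rangle
&=\frac R{\sqrt\rho}\,\E\bigl(D_1\bigm||D_1|>c,\ \xi_0\bigr)+o_{\Prob}(1)\\
&=R\Bigl\{\xi_0+\frac{1-\rho}\rho\,\frac{u'(\xi_0)}{u(\xi_0)}\Bigr\}+o_{\Prob}(1).
\end{align*}
Since $\langle m,\xi\rangle=R\xi_0+\sqrt{1-R^2}\,\xi_*$,
Lemma~\ref{lem:reduce} gives the limit law. The sign and the limit of
$\psi_\rho$ follow from
\[
u'(x)=\sqrt{\frac\rho{1-\rho}}\left\{
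\gamma\Bigl(\frac{c-\sqrt\rho\,x}{\sqrt{1-\rho}}\Bigr)
-\gamma\Bigl(\frac{c+\sqrt\rho\,x}{\sqrt{1-\rho}}\Bigr)\right\}.
\]
Finally, \eqref{eq:cov} gives
$\mathrm{RSS}_S/N=\|Q_Sm\|^2+o_{\Prob}(1)=1-R^2+o_{\Prob}(1)$. Substitute this in
the formula for $\se_S$ in the preceding proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We draw a population at random and bound the probability of a large error over
the draw and the assignment together. Averaging then yields a fixed population.

\paragraph{Step 1: Symmetrizing the rule.}
The covariates will be presented in uniformly random order, each multiplied by
an independent random sign. The estimator depends only on the span of the
selected covariates. We may therefore keep the original order and signs, and
regard the shuffle and the sign changes as part of the rule. Write
$I_j=\1\{j\in S\}$. The conditional law of $(I_j)$ given $T$ is now equivariant
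under permutations and depends on $T$ only through $(|T_j|)$. The law of $r_K$
on a reference table is unchanged.

Pass to a subsequence along which the liminf in the theorem is attained. Let
$\mu$ be the $t_{N-2}$ law, which tends to the standard normal law in total
variation. On a reference table the pairs $(T_j,I_j)$ are exchangeable. Their
empirical measure is a random probability measure on $\R\times\{0,1\}$ whose
first marginal converges weakly, in probability, to the standard normal law.
These random measures are therefore tight. Along a further subsequence, which we
now fix, they converge in law to a random measure of the form
\[
\Lambda(dt,\{1\})=\varphi(t)\gamma(t)\,dt,\qquad
\Lambda(dt,\{0\})=\{1-\varphi(t)\}\gamma(t)\,dt,
\]
where $\varphi:\R\to[0,1]$ is a random measurable function. We need three
properties of $\varphi$.

First, $\varphi$ can be taken to be even. Indeed, the signs of the $T_j$ are
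independent fair coins given all the $|T_j|$ and $I_j$. Thus
$K^{-1}\sum_jI_jg(T_j)\to0$ in probability for every bounded odd $g$.

Second, the functional of the empirical measure that defines $r_K$ is continuous
at measures whose first marginal has no atoms, since distribution functions
converge uniformly there. Hence $r_K$ converges in law to
$\sup_c|\int_{|t|>c}(\varphi-\bar\varphi)\gamma\,dt|$, where
$\bar\varphi=\int\varphi\gamma\,dt$. This limit vanishes when $\varphi$ is
constant almost everywhere. The portmanteau theorem gives
\begin{equation}\label{eq:nonconstant}
\Prob(\varphi\text{ is not constant almost everywhere})\ge\pi .
\end{equation}

Third, fix an integer $k$. For $i\in\{0,1\}^k$ and $t\in\R^k$, let $q_K(i\mid t)$
be the probability that $(I_1,\dots,I_k)=i$ when the first $k$ entries equal $t$
and the others are independent draws from $\mu$. Sampling $k$ rows without
replacement differs from sampling with replacement by at most $k^2/K$ in total
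variation. By exchangeability, the first $k$ pairs thus converge in law to $k$
conditionally independent draws from $\Lambda$. It follows that
\begin{equation}\label{eq:weakstar}
\int g(t)\,q_K(i\mid t)\,dt\ \longrightarrow\
\int g(t)\,\E\prod_{l=1}^k\varphi(t_l)^{i_l}\{1-\varphi(t_l)\}^{1-i_l}\,dt
\end{equation}
for continuous $g$ with compact support. Because $0\le q_K\le1$, this extends to
every $g\in L^1(\R^k)$.

\paragraph{Step 2: The population.}
Fix an even integer $J$, and fix $d\ge1$ so large that
\begin{equation}\label{eq:depth}
\frac d{2(d+2)}>\max\Bigl\{\frac12-\varepsilon,\ \frac{1-\delta}2\Bigr\}.
\end{equation}
Let $b=\lfloor K^{1/(d+2)}\rfloor$. Form a tree whose root $o$ has children
$h_1,\dots,h_J$, called hubs. Each hub is the root of a full $b$-ary tree of
depth $d$. The number of edges is $n=J(1+b+\dots+b^d)$. For large $K$,
\begin{equation}\label{eq:size}
b\ge J,\qquad n+1\le2Jb^d,\qquad nb=o(K).
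\end{equation}
Give each node $v$ an independent standard normal vector $U_v\in\R^N$. For
$v\ne o$, with parent $v^-$, define the covariate
\[
X_v=(U_{v^-}-U_v)/\sqrt2 .
\]
The other $K-n$ covariates are independent standard normal vectors. Put $s_o=0$,
and put $s_v=(-1)^j$ for $v=h_j$ and all its descendants. With one further
independent standard normal vector $U_*$, let
\[
Y(1)=Y(0)=\frac R{\sqrt n}\sum_vs_vU_v+\sqrt{1-R^2}\,U_* .
\]
This is a Gaussian population with $L=K+2$. The coefficient vectors of the edges
are linearly independent and have inner products $0$ or $\pm1/2$. They span all
vectors on the nodes that sum to zero, including $(s_v)$. By \eqref{eq:cov}, the
population belongs to $\mathcal P_K$ with probability tending to one.

The selected edges partition the nodes into connected clusters. Their
coefficient vectors span the vectors that sum to zero on every cluster, so $P_S$
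acts on $(s_v)$ by subtracting cluster means. On any cluster that omits the root,
$s_v$ is constant. Let $\cC$ be the cluster of the root, and let $\bar s$ be the
mean of $s_v$ over $\cC$. Then
\begin{equation}\label{eq:cluster}
\langle P_Sm,\xi\rangle=\frac R{\sqrt n}\sum_{v\in\cC}(s_v-\bar s)\,\xi_v .
\end{equation}
In Steps 3--5 we condition on $Z$. The laws involved do not depend on its value.

\paragraph{Step 3: The rule cannot see the tree.}

\begin{lemma}[Hiding by shuffling]\label{lem:shuffle}
Let $k$ probability measures have densities $1+g_1,\dots,1+g_k$ with respect to
a probability measure $\mu$, where $g_i\in L^2(\mu)$. Independently draw one
value from each of them and $k_0\ge1$ values from $\mu$. List all the values in
uniformly random order. The total variation distance between the law of the list
and $\mu^{k+k_0}$ is at most $2\sqrt\kappa$, where
\[
\kappa=\frac1{k_0}\Bigl(\Bigl\|\sum_ig_i\Bigr\|^2+\sum_i\|g_i\|^2\Bigr).
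\]
\end{lemma}

\begin{proof}
We may assume $\kappa\le1/4$. The density of the list with respect to
$\mu^{k+k_0}$ is $\Theta=\sum_{l=0}^k\Theta_l$, where
\[
\Theta_l(t)=\frac1{(k+k_0)_l}\sum_{i_1<\dots<i_l}\
\sum_{j_1,\dots,j_l\text{ distinct}}\ \prod_{a=1}^lg_{i_a}(t_{j_a})
\]
and $(x)_l=x(x-1)\cdots(x-l+1)$. Since $\int g_i\,d\mu=0$, two such products are
orthogonal unless they involve the same set of coordinates. Let $\Gamma$ be the
Gram matrix of the $g_i$, and let $\operatorname{per}$ denote the permanent.
Then
\[
\int\Theta^2\,d\mu^{k+k_0}=\sum_{l=0}^k\frac1{(k+k_0)_l}
\sum_{|A|=|B|=l}\operatorname{per}(\Gamma_{A,B}).
\]
Let $\zeta$ be a circular complex Gaussian vector with
$\E\zeta_i\overline{\zeta_j}=\Gamma_{ij}$. Wick's formula states that
$\E\prod_{i\in A}\zeta_i\prod_{j\in B}\overline{\zeta_j}$ equals
$\operatorname{per}(\Gamma_{A,B})$ if $|A|=|B|$, and zero otherwise. Each inner
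sum is therefore $\E|\sum_{|A|=l}\prod_{i\in A}\zeta_i|^2\ge0$. Since
$(k+k_0)_l\ge k_0^l$,
\[
\int\Theta^2\,d\mu^{k+k_0}
\le\E\prod_i\Bigl|1+\frac{\zeta_i}{\sqrt{k_0}}\Bigr|^2
\le\E\exp\Bigl(\frac{2\operatorname{Re}\sum_i\zeta_i}{\sqrt{k_0}}
+\frac{\sum_i|\zeta_i|^2}{k_0}\Bigr).
\]
By Cauchy--Schwarz, the square of the right side is at most
\[
\exp\Bigl(\frac4{k_0}\Bigl\|\sum_ig_i\Bigr\|^2\Bigr)
\det(I-2\Gamma/k_0)^{-1}\le e^{4\kappa}.
\]
Here we used $2\operatorname{tr}\Gamma/k_0\le1/2$ and $(1-x)^{-1}\le e^{2x}$ on
$[0,1/2]$. The distance is thus at most
$\frac12(e^{2\kappa}-1)^{1/2}\le\sqrt\kappa$.
\end{proof}

Given $U_{v^-}=u$, the statistic $T_v$ has a density $1+g_u$ with respect to the
$t_{N-2}$ law $\mu$. Its unconditional law is $\mu$. We claim that
\begin{equation}\label{eq:chi}
\E\,g_{U_{v^-}}=0,\qquad \E\|g_{U_{v^-}}\|^2\le5/3 .
\end{equation}
The first equality is immediate. For the second, note that $X_v$ and $U_{v^-}$
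are standard normal vectors with correlation $2^{-1/2}$. By Mehler's formula,
conditioning on $U_{v^-}$ multiplies the squared norm of a function of $X_v$ in
the Wiener chaos of order $l$ by $2^{-l}$. The statistic $T_v$ depends only on
one linear coordinate of $X_v$ and on the squared length of its projection onto
an orthogonal subspace of dimension $N-2$. Functions of these two quantities
have an orthonormal basis indexed by $j,l\ge0$, consisting of the products of a
Hermite polynomial of degree $j$ and a Laguerre polynomial of degree $l$. Such a
product lies in the chaos of order $j+2l$. Hence the operator
$f\mapsto\E\{f(T_v)\mid U_{v^-}\}$ on $L^2(\mu)$ has squared Hilbert--Schmidt
norm at most $\sum_{j,l}2^{-j-2l}=8/3$. Its kernel is $1+g_u(t)$, so this
squared norm equals $1+\E\|g_{U_{v^-}}\|^2$. This proves \eqref{eq:chi}.

\paragraph{Step 4: The rule acts edge by edge.}
Label each node by the sequence of child indices that leads to it. A fixed
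finite set of labels then describes a set of nodes for all large $K$.

\begin{lemma}[Local limit]\label{lem:local}
Let $F$ be a fixed finite subtree containing $o$, and let $F'=F\setminus\{o\}$.
Then $((\xi_v)_{v\in F},(I_v)_{v\in F'})$ converges in law to the following
limit. Draw $\varphi$ and, independently, independent standard normal variables
$\xi_v$. Given these, draw the $I_v$ independently with success probabilities
$\varphi\{(\xi_{v^-}-\xi_v)/\sqrt2\}$.
\end{lemma}

\begin{proof}
We first show that replacing every entry of the table outside $F'$ by an
independent draw from $\mu$ changes the law in question by $o(1)$ in total
variation. By equivariance, $(I_v)_{v\in F'}$ can be generated from
$(T_v)_{v\in F'}$ and a uniformly shuffled list of the other entries.

Replace the tree entries outside $F'$ one level at a time, starting with the
deepest. When a level is reached, condition on $U_w$ for all $w\in F$ and for all
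$w$ at shallower levels. This fixes the entries in $F'$ and at shallower levels.
The deeper entries outside $F'$ have already been replaced. The entries $T_v$ at
the current level with $v\notin F$ are conditionally independent, with densities
$1+g_{U_{v^-}}$. Apply Lemma~\ref{lem:shuffle} to them and to the $k_0=K-n$
entries of the independent covariates. Inserting the remaining entries at random
positions cannot increase the distance. The vectors $U_w$ are independent, and
each node has at most $b$ children. By \eqref{eq:chi} and \eqref{eq:size},
\[
\E\kappa\le\frac53\cdot\frac{nb+n}{K-n}\longrightarrow0 .
\]
There are $d+1$ levels, so the total change is $o(1)$.

After the replacement, the conditional law of $(I_v)_{v\in F'}$ given
$(U_v)_{v\in F}$ is $q_K\{\cdot\mid(T_v)_{v\in F'}\}$. Put
$D_v=(\xi_{v^-}-\xi_v)/\sqrt2$. The vector $(\xi_o,(D_v)_{v\in F'})$ is an
invertible linear image of $(\xi_v)_{v\in F}$, so it has a fixed nonsingular
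normal law. Also $T_v=D_v/\widehat s_v$, where the $\widehat s_v$ are independent
of $\xi$ and tend to one in probability. Hence $(\xi_o,(T_v)_{v\in F'})$
converges to that normal law in total variation. Equation~\eqref{eq:weakstar} now
gives the joint limit of $\xi_o$, $(T_v)$, and $(I_v)$. The other $\xi_v$ are
fixed linear functions of $\xi_o$ and $(T_v)$, up to $o_{\Prob}(1)$.
\end{proof}

\paragraph{Step 5: The cluster of the root.}
For a function $f$ of at most linear growth, define
\begin{equation}\label{eq:operator}
\cL f(x)=\int\varphi\Bigl(\frac{x-y}{\sqrt2}\Bigr)f(y)\gamma(y)\,dy
=\int\varphi\Bigl(\frac t{\sqrt2}\Bigr)f(x-t)\gamma(x-t)\,dt .
\end{equation}
Let $\iota(y)=y$, and put $f_0=\cL^d1$ and $f_1=\cL^d\iota$. Both are bounded by
one in absolute value. With sums over the $b^d$ leaves $\ell$ below $h_j$, let
\[
A_j=b^{-d}\sum_\ell\1\{\ell\in\cC\},\qquad
B_j=b^{-d}\sum_\ell\1\{\ell\in\cC\}\,\xi_\ell .
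\]
We claim that
\begin{equation}\label{eq:lln}
(A_j,B_j)_{j\le J}\ \xrightarrow{d}\
\bigl(I_{h_j}f_0(\xi_{h_j}),\ I_{h_j}f_1(\xi_{h_j})\bigr)_{j\le J},
\end{equation}
where the right side has the limit law of Lemma~\ref{lem:local}.

A mixed moment of the left side is an average, over tuples of leaves with
prescribed hubs, of uniformly bounded expectations. In all but an $O(1/b)$
fraction of tuples, the paths to the leaves are disjoint below the hubs. These
tuples all give the same expectation, because the joint law of $(\xi_v)$ and
$(I_v)$ is invariant under automorphisms of the tree. That expectation involves a
fixed finite subtree, and its integrand is dominated by a product of absolute
values of independent standard normal variables. It therefore converges, by
Lemma~\ref{lem:local} and uniform integrability.

In the limit law, condition on $\varphi$, $\xi_o$, and all $(\xi_{h_j},I_{h_j})$.
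The paths are then independent. For a leaf $\ell$ below $h_j$, the conditional
mean of $\1\{\ell\in\cC\}f(\xi_\ell)$ is $I_{h_j}\cL^df(\xi_{h_j})$. Thus all
mixed moments converge to those of the right side of \eqref{eq:lln}. That vector
is bounded, so the method of moments proves \eqref{eq:lln}.

Only $O(b^{d-1})$ nodes are not leaves. Consequently,
\begin{align*}
G_K&:=b^{-2d}\,|\cC|\sum_{v\in\cC}(s_v-\bar s)\,\xi_v\\
&\phantom{:}=\sum_{j,l=1}^J\{(-1)^j-(-1)^l\}B_jA_l+o_{\Prob}(1)
\ \xrightarrow{d}\ G,
\end{align*}
where $G=G_E(\xi_{h_1},\dots,\xi_{h_J})$ with $E=\{j:I_{h_j}=1\}$ and
\[
G_E(x)=\sum_{j,l\in E}\{(-1)^j-(-1)^l\}\,f_1(x_j)f_0(x_l).
\]
By \eqref{eq:size}, \eqref{eq:cluster}, and $|\cC|\le n+1$,
\begin{equation}\label{eq:lower}
|\langle P_Sm,\xi\rangle|\ge R\,(2J)^{-3/2}\,b^{d/2}\,|G_K| .
\end{equation}

\paragraph{Step 6: The limit is not zero.}
Condition on a function $\varphi$ that is not constant almost everywhere. It is
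positive on a set of positive measure, so $\cL1$ and $f_0$ are positive
everywhere. Since $\varphi$ is even, $\cL$ preserves odd functions, and
$f_1(0)=0$.

Suppose $f$ is entire and has at most linear growth on each horizontal strip.
The second integral in \eqref{eq:operator} then defines an entire function that
is bounded on each such strip. By induction, $f_0$ and $f_1$ are real analytic.

Next we show that $f_1$ is not identically zero. The kernel of $\cL$ is bounded
and symmetric, so $\cL$ is self-adjoint on $L^2(\gamma)$. Hence $\cL^d\iota=0$
implies $\cL\iota=0$. Since $\gamma'(y)=-y\gamma(y)$, equation
\eqref{eq:operator} gives $\cL\iota=-(\cL1)'$. If this derivative vanished, the
Gaussian convolution of the bounded function $\varphi(\cdot/\sqrt2)$ would be
constant. Completeness of the normal location family would then make $\varphi$
constant almost everywhere, a contradiction.

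Let $E$ contain both an odd and an even index. Choose $j\in E$ and $x^*$ with
$f_1(x^*)\ne0$. At the point with $x_j=x^*$ and all other coordinates zero,
\[
G_E(x)=2(-1)^jf_1(x^*)f_0(0)\,\#\{l\in E:l-j\text{ is odd}\}\ne0 .
\]
Thus $G_E$ is a nonzero analytic function, and its zero set has Lebesgue measure
zero. Almost surely, the normal vector $(\xi_{h_j})$ avoids the zero sets of all
such $G_E$.

Given $\varphi$ and $\xi_o$, the indicators $I_{h_j}$ are independent with common
success probability $\cL1(\xi_o)>0$. The probability that $E$ contains both
parities therefore tends to one as $J\to\infty$. The law of $\varphi$ does not
depend on $J$. Dominated convergence and \eqref{eq:nonconstant} give
\begin{equation}\label{eq:nonzero}
\liminf_{J\to\infty}\Prob(G\ne0)\ge\pi .
\end{equation}

\paragraph{Step 7: Conclusion.}
The variable $\langle m,\xi\rangle$ is standard normal, and
$K/\sqrt N\le K^{(1-\delta)/2}$. Lemma~\ref{lem:reduce} and \eqref{eq:lower} yield
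\[
\nu|\widehat\tau_S-\tau|\ge R\,(2J)^{-3/2}\,b^{d/2}|G_K|
-O_{\Prob}\bigl(1+K^{(1-\delta)/2}\bigr).
\]
By \eqref{eq:depth}, both $1+K^{(1-\delta)/2}$ and $K^{1/2-\varepsilon}$ are
$o(b^{d/2})$. Also $\nu\sigma_{\DM}\to1$ in probability. For every $a>0$, we
obtain along the subsequence
\[
\liminf_K\Prob\bigl(|\widehat\tau_S-\tau|>K^{1/2-\varepsilon}\sigma_{\DM}\bigr)
\ge\liminf_K\Prob(|G_K|>a)\ge\Prob(|G|>a).
\]
Now regard the shuffle and the signs as part of the population again. The
probability on the left is an average of randomization probabilities for the
original rule. The populations being averaged lie in $\mathcal P_K$ with
probability $1-o(1)$, so this average is at most the supremum in the theorem plus
$o(1)$. Let $a\downarrow0$, then let $J\to\infty$ and apply \eqref{eq:nonzero}.
\qed

\subsection{Proof of Corollary~\ref{cor:main}}

For (a), apply Theorem~\ref{thm:main} with $\varepsilon/2$ in place of
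$\varepsilon$, and apply Proposition~\ref{prop:bench}(c) to the resulting
populations.

For (b), suppose that $r_K$ does not tend to zero in probability. Then $\pi>0$
along some subsequence. Theorem~\ref{thm:main}, with $\varepsilon/4$ in place of
$\varepsilon$, shows that the worst-case ratio along it is eventually at least
$(\pi/2)K^{1-\varepsilon/2}$. This contradicts the assumed bound.

For (c), note that under the standard rule $I_v=\1\{|T_v|>c\}$. The conclusion of
Lemma~\ref{lem:local} then holds directly with $\varphi(t)=\1\{|t|>c\}$, and the
condition $nb=o(K)$ is not needed. Take $d=1$ and $b=\lfloor K/J\rfloor-1$, so
that $n\le K$. Steps 5 and 6 are unchanged. In Step 7, $b^{d/2}$ is now of order
$\sqrt K$, while the remainder is $o_{\Prob}(\sqrt K)$. \qed

\subsection{Proof of Proposition~\ref{prop:gain}}

Let $\xi\in\R^K$ be $\nu$ times the mean difference of the whitened covariates
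$\Sigma^{-1/2}x_i$, and let $\xi_*=\nu\Delta_Z(e)$. Let $P_S$ project onto the
span of the columns of $\Sigma^{1/2}$ indexed by $S$, and put $Q_S=I-P_S$. The
standard normal vector $(\xi,\xi_*)$ is independent of the pooled within-arm
scatter matrix, and $S$ is a function of $\xi$. As in Lemma~\ref{lem:reduce},
\[
\nu(\widehat\tau_S-\tau)=\sqrt{1-R^2}\,\xi_*
+R\langle\beta,Q_S\xi\rangle-\langle w,P_S\xi\rangle,
\]
where $w$ is the error of the fitted slope vector.

Condition on $(\xi,\xi_*)$, and work in an orthonormal basis of the range of
$P_S$. The scatter matrix $\Omega$ of the selected whitened covariates is
standard Wishart with $N-2$ degrees of freedom, so $\E\Omega^{-1}=I/(N-3-|S|)$.
Given $\Omega$, the vector $w$ is centered normal with covariance
$(1-R^2\|P_S\beta\|^2)\Omega^{-1}$. Therefore
\[
V(\beta)=1-R^2+\E\Bigl[R^2\langle\beta,Q_S\xi\rangle^2
+(1-R^2\|P_S\beta\|^2)\frac{\|P_S\xi\|^2}{N-3-|S|}\Bigr].
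\]
Averaging over $\beta$ replaces $\langle\beta,Q_S\xi\rangle^2$ by
$(\|\xi\|^2-\|P_S\xi\|^2)/K$, and it replaces $\|P_S\beta\|^2$ by $|S|/K$. The
average of $V$ is thus
\[
1+\Bigl\{1-\frac{(N-3)R^2}K\Bigr\}\,\E\frac{\|P_S\xi\|^2}{N-3-|S|}.
\]
The last expectation lies between $0$ and $K/(N-3-K)$. Writing it as
$\lambda K/(N-3-K)$ gives \eqref{eq:mixture}.

Finally, $V(\beta)$ is a constant plus a quadratic form in $\beta$. Under the
stated symmetry, this form is invariant under signed permutations. It is then a
multiple of $\|\beta\|^2$, so $V$ is constant on the unit sphere. \qed

\end{document}
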